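# The Exact Limit of Robust Learning from Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Orlitsky showed that a distribution can be learned on any family of sets of VC dimension $V$ from $m$ batches of $n$ samples, even if a $\beta$ fraction of the batches is adversarial. Their error and their number of batches are optimal up to logarithmic factors. We remove both factors and determine the adversary's cost exactly. For every batch size, the error is $\Delta_n(\beta)+O(\sqrt{V/(mn)})$, where $\Delta_n(\beta)$ is the error that is unavoidable for a single coin with unlimited data. For large $n$ and small $\beta$, this limit is asymptotic to $\sqrt{\pi/8}\,\beta/\sqrt n$. A weighted average of the batches attains the same leading constant without knowing $\beta$. We also find the minimax rate for all $\beta<1/2$, and show that the earlier logarithmic error factor is forced by the requirement to keep almost all good batches.

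## 1 Introduction

### 1.1 Motivation

Data pooled from sensors, users, or documents arrives in batches, and some of its sources may be faulty or hostile. A single coin shows what such sources must cost. Suppose that each genuine batch records $n$ tosses, and that an adversary supplies a $\beta$ fraction of the batches. If $\mathrm{Bin}(n,r)$ and $\mathrm{Bin}(n,s)$ are within total-variation (TV) distance $\beta/(1-\beta)$, the adversary can make the biases $r$ and $s$ look alike. No amount of data then guarantees an error below

$$
\Delta_n(\beta)\triangleq\frac12\max\Big\{s-r:\ 0\le r\le s\le1,\ \|\mathrm{Bin}(n,r)-\mathrm{Bin}(n,s)\|_{TV}\le\frac{\beta}{1-\beta}\Big\}.
$$

We call this quantity the *coin limit*.

Qiao and Valiant [QV17] introduced the batch model and proved a lower bound of $\beta/(2\sqrt{2n})$. For domain size $k$ and $\beta<1/900$, they achieved TV error $O(\beta/\sqrt n)$ with $O((k+n)/\beta^2)$ batches. Their guarantee for an individual set is $60\beta/\sqrt n$.

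Jain and Orlitsky [JO20] treated arbitrary domains. Their main theorem estimates the probabilities of all sets in a family of VC dimension $V$ to within $O(\beta\sqrt{\log(1/\beta)/n})$, using $O(V\log(n/\beta)/\beta^2)$ batches. It yields robust density estimators and robust classifiers.

Three questions remain. Are the two logarithmic factors necessary? Does the adversary gain anything, even a constant factor, by attacking a rich family instead of one coin? And what happens when $\beta$ is unknown, or close to $1/2$?

### 1.2 Summary of techniques and contributions

We show that every VC family can be learned to the coin limit itself. The additional error has the same order as the error on genuine data. The table compares the guarantees at constant confidence and small $\beta$, where $\kappa\in(0,1]$ is arbitrary.

| | Family | Error | Batches |
|---|---|---|---|
| [QV17] | subsets of $[k]$ | $O(\beta/\sqrt n)$ | $O((k+n)/\beta^2)$ |
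| [JO20] | VC dimension $V$ | $O(\beta\sqrt{\log(1/\beta)/n})$ | $O(V\log(n/\beta)/\beta^2)$ |
| [Min18], adapted | VC dimension $V$ | $O(\beta/\sqrt n+1/n)$ | $O(V/\beta^2)$ |
| Theorem 1 | VC dimension $V$ | $(1+\kappa)\Delta_n(\beta)$ | $O(V/(\kappa\beta)^2)$ |

The main statistical tool is a uniform bound on the empirical distribution of the per-batch counts. For sets whose probability is bounded away from $0$ and $1$, these distributions are all within Kolmogorov distance $O(\sqrt{V/m})$ of their binomial laws, whatever the batch size.

Estimates made set by set need not form a distribution, and projecting them onto one can double the error. We avoid this loss for large batches. A minimax and sampling argument reduces the problem to a constant number of competing explanations of the data. We reconcile these using a normal approximation whose error is proportional to $\beta$.

Like the main theorem of [JO20], our results are information-theoretic. We do not claim polynomial running time, and the constants multiplying the lower-order terms are large.

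Section 2 states the results. Sections 3 and 4 develop the binomial and VC tools. Section 5 constructs the distribution estimator, Section 6 attains the exact limit, and Section 7 treats cleaning. The appendices contain the lower bounds and two lemmas on Gaussians.

### 1.3 General related work

Efficient algorithms for finite domains and unions of intervals appear in [CLM19, JO19, JO20, CLM20, JO21]. Their error bounds all contain the factor $\sqrt{\log(1/\beta)}$.

Minsker [Min18, Theorem 3.1] bounds robust aggregates of block means uniformly over a function class. With blocks read as batches, his argument gives the third row of the table. That row has the optimal order when $\beta\gtrsim1/\sqrt n$, but its $1/n$ term persists as $\beta\to0$ and $m\to\infty$. We use contraction much as he does. Uniform Kolmogorov bounds in other settings were studied in [BM23].

Fitting binomials to the counts of each set is due to [QV17]. Two-point moduli such as $\Delta_n$ are classical [DL88, CGR18], and the limiting constant is Huber's minimax bias for a normal mean [Hub64]. For multivariate Gaussians, [DKK+18] approach that constant within a factor $\sqrt2$ using Jung's theorem. Our geometric step adapts an argument of Linhart [Lin77].

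Allowing each candidate an error that depends on the corruption needed to explain it is related to [JOR22, Bla26]. Section 7 uses resilience in the sense of [SCV18]. Gaussian estimation near $\beta=1/2$ is studied in [KG24, PN26].

## 2 Results

We use the model analyzed in [JO20]. A collection $B$ has $m$ batches, each with $n$ points of a domain $\Omega$. Its good sub-collection $B_G$ has at least $(1-\beta)m$ batches, whose points are independent samples from an unknown distribution $p$. An adversary sees $B_G$ and adds the other batches. The learner receives $B$ in random order.

For a family $\mathcal F$ of subsets of $\Omega$, write $\|p-q\|_{\mathcal F}=\sup_{S\in\mathcal F}|p(S)-q(S)|$. Let $V$ be the larger of $1$ and the VC dimension of $\mathcal F$. For a failure probability $\delta\le1/2$, define

$$
v\triangleq V+\log\frac1\delta,\qquad \mathcal E\triangleq\sqrt{\frac{v}{mn}},\qquad z_\beta\triangleq\Phi^{-1}\Big(\frac1{2(1-\beta)}\Big),
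$$

where $\Phi$ is the standard normal distribution function. The term $\mathcal E$ is the order of the optimal error when all batches are genuine.

### 2.1 Estimating distributions in $\mathcal F$ distance

Our main result attains the coin limit for every family and every batch size.

**Theorem 1.** *For any $\mathcal F,n,m,\delta$ and $\beta\le0.49$, there is an estimator $\hat p:\mathcal F\to[0,1]$ such that with probability $\ge1-\delta$,*

$$
\|\hat p-p\|_{\mathcal F}\le\Delta_n(\beta)+O(\mathcal E).
$$

The implied constant is universal. The next theorem shows that the first term is exact and the second has the right order.

**Theorem 2.** *For all $n$ and $\beta<1/2$,*

$$
\Delta_n(\beta)\ge\tfrac12\tanh\big(z_\beta/\sqrt{n+2}\big).\tag{1}
$$

*Suppose that $\mathcal F$ contains a set other than $\emptyset$ and $\Omega$, and that $\beta m$ is an integer. For every estimator $\hat p:\mathcal F\to[0,1]$, each of the following holds for some $p$ and some adversary.*

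*(a) With probability $\ge1/4$, $\|\hat p-p\|_{\mathcal F}\ge\Delta_n(\beta)$.*

*(b) If $\delta\le1/16$, then with probability $>\delta$, $\|\hat p-p\|_{\mathcal F}\ge c\min\{1,\mathcal E/\sqrt{1-2\beta}\}$, where $c>0$ is universal.*

The estimator of Theorem 1 uses $\beta$ and need not be a measure. The next one is a probability distribution and uses neither $\beta$ nor $\delta$. It is also more accurate on sets of small variance. Let $\sigma_p(S)\triangleq\sqrt{p(S)(1-p(S))}$.

**Theorem 3.** *For every $\kappa\in(0,0.1]$ there is a constant $C_\kappa$ with the following property. For any $\mathcal F$, there is an estimator that returns a weighted average $\hat p$ of the batches' empirical distributions, such that for all $n,m,\delta$ and $\beta\le\frac12-\kappa$, with probability $\ge1-\delta$, every $S\in\mathcal F$ satisfies*

$$
|\hat p(S)-p(S)|\le\big(\sigma_p(S)+\kappa\big)\frac{z_\beta}{\sqrt n}+C_\kappa\Big(\frac\beta n+\mathcal E\Big).
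$$

Note that $\sigma_p\le1/2$ and $z_\beta\ge\beta$. Comparing Theorems 2 and 3 as $m\to\infty$, first for rational $\beta$ and then by monotonicity, gives

$$
\Delta_n(\beta)=(1+o(1))\frac{z_\beta}{2\sqrt n}\qquad(n\to\infty),\tag{2}
$$

uniformly over $0<\beta\le0.49$. Hence Theorem 3 has the optimal leading constant. As $\beta\to0$, $z_\beta/2\sim\sqrt{\pi/8}\,\beta$.

### 2.2 Cleaning the batches

Theorem 1 of [JO20] returns a sub-collection $B'$ and estimates $p$ by its empirical distribution $\bar p_{B'}$. It also guarantees that

$$
|B'\cap B_G|\ge(1-\beta/6)|B_G|.\tag{3}
$$

We determine what cleaning can achieve with and without this requirement.

**Theorem 4.** *Let $\mathcal F$ have finite VC dimension.*

*(a) For any $\beta<1/2$, there is an algorithm that returns $\lceil(1-\beta)m\rceil$ batches $B'$ such that with probability $\ge1-\delta$,*

$$
\|\bar p_{B'}-p\|_{\mathcal F}=O\Big(\Delta_n(\beta)+\frac{\mathcal E}{\sqrt{1-2\beta}}\Big).
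$$

*(b) For $\beta\le0.4$, there is an algorithm whose output, with probability $\ge1-\delta$, satisfies (3) and*

$$
\|\bar p_{B'}-p\|_{\mathcal F}=O\Big(\beta\sqrt{\frac{\log(1/\beta)}n}+\mathcal E\Big).
$$

*(c) Under the assumptions of Theorem 2, fix a sufficiently small $\beta>0$ and then a sufficiently large $n$. There are a distribution and an adversary such that, with probability tending to $1$ as $m\to\infty$, any algorithm either violates (3) or has $\|\bar p_{B'}-p\|_{\mathcal F}\ge\frac\beta4\sqrt{\log(1/\beta)/n}$.*

Part (a) and Theorem 2 give the minimax rate, up to universal constants, for every $\beta<1/2$. Part (b) recovers the full conclusion of [JO20, Theorem 1] from $O(v/(\beta^2\log(1/\beta)))$ batches. This reduces the coefficient of $V$ by a factor $\log(n/\beta)\log(1/\beta)$.

### 2.3 Approximating distributions in total-variation distance

For a class $\mathcal P$ of densities, the Yatracos family $\mathcal Y$ consists of the sets $\{q\ge q'\}$ with $q,q'\in\mathcal P$. Let $\mathrm{opt}=\inf_{q\in\mathcal P}\|p-q\|_{TV}$.

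**Corollary 5.** *If $\mathcal Y$ has VC dimension $V$ and $\beta\le0.49$, there is an estimator $\hat q\in\mathcal P$ such that with probability $\ge1-\delta$,*

$$
\|\hat q-p\|_{TV}\le3\,\mathrm{opt}+2\Delta_n(\beta)+O(\mathcal E).
$$

*Proof.* Take $\hat p$ from Theorem 1. As in [DL01], choose $\hat q$ to minimize $\|q-\hat p\|_{\mathcal Y}$ over $\mathcal P$ to within $\mathcal E$. For any $q\in\mathcal P$,

$$
\|\hat q-q\|_{TV}=\|\hat q-q\|_{\mathcal Y}\le2\|q-p\|_{TV}+2\|p-\hat p\|_{\mathcal Y}+\mathcal E.
$$

The triangle inequality completes the proof. ∎

### 2.4 Binary classification

Now let the samples be labeled, and let $\mathcal H$ be a class of binary classifiers of VC dimension $V\ge1$.

**Corollary 6.** *For $\beta\le0.49$, some algorithm returns a member of $\mathcal H$ with excess risk at most $2\Delta_n(\beta)+O(\mathcal E)$, with probability $\ge1-\delta$. The coefficient $2$ is optimal as $n\to\infty$.*

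*Proof.* The sets $\{(x,y):h(x)\ne y\}$ form a family of VC dimension $V$. Estimate their probabilities by Theorem 1 and minimize to within $\mathcal E$.

For the converse, put all mass on a point where two classifiers disagree. Give its label the biases $(1\pm a)/2$, where $a=\tanh(z_\beta/\sqrt{n+2})$. The coupling in Appendix A forces the wrong label with probability $\ge1/4$ under one of the two biases. The excess risk is then $a$, and (2) applies. ∎

## 3 Preliminaries

Let $\bar\mu_b$ be the empirical distribution of batch $b$, so that $\bar p_H=|H|^{-1}\sum_{b\in H}\bar\mu_b$ for $H\subseteq B$. Logarithms are natural, and we make the usual measurability assumptions. Write

$$
T_k(r)\triangleq\Pr[\mathrm{Bin}(n,r)\ge k],\qquad d_n(r,s)\triangleq\|\mathrm{Bin}(n,r)-\mathrm{Bin}(n,s)\|_{TV}.
$$

Binomials have monotone likelihood ratios, so $d_n(r,s)=\max_k\,(T_k(s)-T_k(r))$ for $r\le s$. For $1\le k\le n$, the function $T_k$ is a Beta distribution function with the log-concave density

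$$
f_k(y)=n\Pr[\mathrm{Bin}(n-1,y)=k-1].
$$

The following lemma converts a small slack in TV distance into a small slack in bias.

**Lemma 7.** *There is a universal $c_0>0$ such that if $a\ge0$ and $s-r>2a$, then*

$$
1-d_n(r,s)\le e^{-c_0a\sqrt n}\big(1-d_n(r+a,s-a)\big).
$$

*Proof.* Choose $k$ to maximize the integral of $f_k$ over $I=[r+a,s-a]$. For $0<y<1$, the difference $f_{j+1}(y)-f_j(y)$ has the sign of $y-j/n$. Hence $I$ contains a point $y\in[(k-1)/n,k/n]$, as otherwise $k-1$ or $k+1$ would give a larger integral. At this point $f_k(y)=\max_jf_j(y)\ge c_0\sqrt n$, by Chebyshev's inequality.

Let $P(t)$ be the mass of $f_k$ outside $[r',s']=[r+a-t,s-a+t]$, for $0\le t\le a$. A log-concave density has monotone hazard rates in both directions, so

$$
f_k(y)P(t)\le T_k(y)f_k(r')+(1-T_k(y))f_k(s')\le-P'(t).
$$

Therefore $1-d_n(r,s)\le P(a)\le e^{-c_0a\sqrt n}P(0)$. ∎

## 4 Vapnik–Chervonenkis theory for batches

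We use four standard facts. Here $\bar p_N$ is the empirical distribution of $N$ independent samples from $p$. A *$u$-cover* of a family contains, for each member $S$, a set $S'$ with $p(S\triangle S')\le u$.

1. $\mathbb E\|\bar p_N-p\|_{\mathcal F}=O(\sqrt{V/N})$, and $\|\bar p_N-p\|_{\mathcal F}=O(\sqrt{v/N})$ with probability $\ge1-\delta$ [Tal94].
2. For $u\le1$, the family $\mathcal F$ contains a $u$-cover of itself of log-size $O(V\log(2/u))$ [Hau95].
3. If $p(S)\le u\le1/2$ for all $S\in\mathcal F$, then [Tal94, GG01]
$$
\mathbb E\|\bar p_N-p\|_{\mathcal F}=O\Big(\sqrt{uV\log(1/u)/N}+V\log(1/u)/N\Big).
$$
4. By Sauer's lemma, the Boolean combinations of $K$ members of $\mathcal F$ have VC dimension $O_K(V)$.

We also need a consequence of contraction.

**Lemma 8.** *Let $Y_1(s),\dots,Y_G(s)$ be i.i.d. bounded, centered, $\mathbb R^M$-valued processes, and let $\psi:\mathbb R^M\to\mathbb R$ be Lipschitz. For a constant $C$ depending only on $M$ and $\psi$,*

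$$
\mathbb E\sup_{s,\ \|x\|_\infty\le R}\Big|\frac1G\sum_b\psi(Y_b(s)-x)-\mathbb E\psi(Y_1(s)-x)\Big|
\le C\Big(\mathbb E\sup_s\Big\|\frac1G\sum_bY_b(s)\Big\|_\infty+\frac R{\sqrt G}\Big).
$$

*Proof.* Add the zero process to the index set. Both one-sided suprema are then nonnegative, so we may bound them separately and symmetrize each. For independent uniform signs, Maurer's inequality [Mau16] states that

$$
\mathbb E\sup_{y\in A}\sum_b\epsilon_b\psi(y_b)\le\sqrt2\,\mathrm{Lip}(\psi)\,\mathbb E\sup_{y\in A}\sum_{b,i}\epsilon_{bi}y_{bi}
\qquad\text{for }A\subseteq(\mathbb R^M)^G.
$$

Apply it and split the supremum over the $M$ coordinates. The shifts contribute at most $MR\sqrt G$. For the rest, use the desymmetrization bound $\mathbb E\sup_s|\sum_b\epsilon_{bi}Y_{bi}(s)|\le2\,\mathbb E\sup_s|\sum_bY_{bi}(s)|$. ∎

The exact limit requires sharp thresholds on the counts. For these, contraction alone loses a factor $\sqrt n$, and Sauer's lemma loses $\sqrt{\log n}$. The next lemma has no such loss. Let $\mathcal F^L$ consist of the sets $S\in\mathcal F$ for which every value of $\mathrm{Bin}(n,p(S))$ has probability at most $L/\sqrt n$.

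**Lemma 9.** *Let $G=|B_G|$. With probability $\ge1-\delta$, for all $S\in\mathcal F^L$ and all integers $k$,*

$$
\Big|\frac{|\{b\in B_G:n\bar\mu_b(S)\ge k\}|}{G}-T_k(p(S))\Big|\le C_L\sqrt{\frac vG}.
$$

*Proof.* Constants in this proof depend on $L$. Put $t=\sqrt{V/G}$, which we may assume is at most $1/4$. By McDiarmid's inequality and by passing to complements, it suffices to bound the expected supremum of the difference, without absolute values, by $O(t)$.

Let $Y_b(S)=\sqrt n(\bar\mu_b(S)-p(S))$, and write $Y$ for a generic good batch. Then

$$
\mathbb E(Y(S)-Y(S'))^2\le p(S\triangle S').\tag{4}
$$

Call $\{Y(S)\ge x\}\subseteq\Omega^n$ a *tail event* of $S$.

*Covering the tail events.* Let $S,S'\in\mathcal F^L$ satisfy $p(S\triangle S')\le u^3$. Then every tail event of $S$ differs from some tail event of $S'$ on a set of probability $O(u)$. Indeed, if $u\ge1/\sqrt n$, keep the same $x$ and use

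$$
\Pr[|Y(S)-Y(S')|>u]\le u,\qquad\Pr[|Y(S)-x|\le u]\le3Lu.
$$

If $u<1/\sqrt n$, the counts of $S$ and $S'$ agree except with probability $nu^3\le u$.

The tail events of a single set are nested, so they have a $u$-cover of size $O(1/u)$. With Fact 2, the tail events of all sets in $\mathcal F^L$ have a $u$-cover under $p^n$ of log-size $O(V\log(2/u))$.

*A finite family of tail events.* Take a $t^4$-cover $\mathcal C\subseteq\mathcal F^L$ from Fact 2. For every $S'\in\mathcal C$ and integer $0\le i\le\lceil1/t\rceil$, place in $\mathcal T$ the largest tail event of $S'$ with probability at most $it$. Then $\log|\mathcal T|=O(V\log(1/t))$. Each tail event of $S'$ is contained in a member of $\mathcal T$ whose probability is larger by at most $t$.

Chain each member of $\mathcal T$ through the covers at scales $2^{-j}$, for $j\le J=\lceil\log_2(1/t)\rceil$, with a final link to the member itself. The links at level $j\le J+1$ are bounded by $1$, have variance $O(2^{-j})$, and number $e^{O(Vj)}$. By Bernstein's maximal inequality, the expected largest deviation of an empirical frequency on $\mathcal T$ is

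$$
O\Big(\sum_{j=1}^{J+1}\big(t\sqrt{j2^{-j}}+t^2j\big)\Big)=O(t).\tag{5}
$$

*Passing to all sets.* Fix an approximation $S'\in\mathcal C$ for each $S\in\mathcal F^L$. Put $x=(k-np(S))/\sqrt n$ and $h=\max\{t,1/(4\sqrt n)\}$. Then

$$
\mathbf 1\{Y_b(S)\ge x\}\le\mathbf 1\{Y_b(S')\ge x-h\}+\frac{|Y_b(S)-Y_b(S')|}{h}.\tag{6}
$$

The interval $[x-2h,x)$ contains at most $\lfloor2h\sqrt n\rfloor$ possible values of $Y(S)$, and this number is zero unless $h=t$. By (4),

$$
\Pr[Y(S')\ge x-h]\le\Pr[Y(S)\ge x-2h]+t^4/h^2\le T_k(p(S))+2Lt+t^2.
$$

Together with (5), this shows that the average of the first term in (6) exceeds $T_k(p(S))$ by an amount whose expected supremum is $O(t)$.

For the second term, apply Lemma 8 with $\psi=|\cdot|$ and $R=0$, and then Facts 3 and 4 to the sets $S\setminus S'$ and $S'\setminus S$. With (4), this gives

$$
\mathbb E\sup_S\frac1G\sum_b|Y_b(S)-Y_b(S')|\le t^2+O\Big(t^3\sqrt{\log(1/t)}+\frac{t^2\log(1/t)}{\sqrt n}\Big).
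$$

Since $h\ge t$ and $h\sqrt n\ge1/4$, dividing by $h$ leaves $O(t)$. ∎

The last lemma of this section bounds the number of good batches with a large deviation.

**Lemma 10.** *For a large universal $C$, let $t_j=C\sqrt{(\log(em/j)+v/j)/n}$. With probability $\ge1-\delta$, for all $S\in\mathcal F$ and $1\le j\le m$, fewer than $j$ good batches have $|\bar\mu_b(S)-p(S)|>t_j$.*

*Proof.* Apply Fact 1 to each sub-collection $H$ of $i$ good batches, with failure probability $\delta(2em/i)^{-i}$. By a union bound over $H$ and $i$, all of them satisfy

$$
\|\bar p_H-p\|_{\mathcal F}=O\Big(\sqrt{(\log(em/i)+v/i)/n}\Big).
$$

If $j$ good batches deviate by more than $t_j$, then $\lceil j/2\rceil$ of them deviate in the same direction. For large $C$, this contradicts the bound. ∎

## 5 A framework for distribution estimation with the optimal constant

This section derives Theorem 3. We close $\mathcal F$ under complements, which changes $V$ by at most a constant factor. All constants here depend only on $\kappa$.

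Choose $c\ge8/\kappa$ so that $\Phi^{-1}$ is $c$-Lipschitz on $[1/2,1-\kappa/2]$. For $\beta\le1/2-\kappa$ we then have $z_\beta\le c\beta$ and $\Phi(z_\beta)\le1-\kappa$. Set

$$
Q=\frac{2c}\kappa,\qquad\varepsilon=\frac\kappa{10Q},\qquad K=\Big\lceil\Big(\frac{6c}\varepsilon\Big)^4\Big\rceil,\qquad M=2^K,\qquad h=\frac{\varepsilon}{4c\sqrt M}.
$$

Three further constants $R$, $\Lambda$, and $n_0$ will be taken sufficiently large, in this order. Let $\mathcal A$ be the family of Boolean combinations of $K$ sets in $\mathcal F$, and let $\varphi_h$ be the density of $N(0,h^2I_M)$.

An *explanation* of the data is a pair $E=(q,H)$, where $q$ is a distribution on $\Omega$ and $H\subseteq B$ satisfies $\beta_H\triangleq1-|H|/m\le1/2-\kappa$. For sets $A_1,\dots,A_M\in\mathcal A$, let

$$
Y_b=\sqrt n\,\big(\bar\mu_b(A_i)-q(A_i)\big)_{i\le M},
$$

and let $Y$ be the same vector for a fresh batch from $q$. The *misfit* and the *cost* of $E$ are

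$$
D(E)\triangleq\sup\Big|\frac1{|H|}\sum_{b\in H}\psi(Y_b-x)-\mathbb E\psi(Y-x)\Big|,\qquad u(E)\triangleq\beta_H+\Lambda D(E)+\frac1m.
$$

The supremum is over all tuples of sets, all $\|x\|_\infty\le R$, and the three functions $\psi(y)=y_1$, $|y_1|$, and $\varphi_h(y)$. The first function gives

$$
\sqrt n\,\|\bar p_H-q\|_{\mathcal F}\le D(E).\tag{7}
$$

We first show that the true explanation fits well. Everything after that is deterministic.

**Lemma 11.** *With probability $\ge1-\delta$, $D(p,B_G)=O(\sqrt{v/m})$.*

*Proof.* Lemma 8 and Facts 1 and 4 bound the expectation by $O(\sqrt{V/m})$. Changing one of the at most $mn$ good samples changes the misfit by $O(1/(m\sqrt n))$. Apply McDiarmid's inequality. ∎

Any two explanations agree up to a constant multiple of their costs.

**Lemma 12.** *If $(q,H)$ and $(q',H')$ have misfits $D$ and $D'$, then*

$$
\sqrt n\,\|q-q'\|_{\mathcal A}\le\frac4\kappa(\beta_H+\beta_{H'}+D+D').
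$$

*In particular, the left side is at most $cw$ if both costs are at most $w$.*

*Proof.* Fix $A\in\mathcal A$. By symmetry assume $r=q(A)\le r'=q'(A)$, and let $d=\sqrt n(r'-r)$. The average of $\sqrt n|\bar\mu_b(A)-r|$ over $H$ is at most $1/2+D$, and likewise for $r'$ and $H'$. Since $|H\cap H'|\ge2\kappa m$, the triangle inequality gives $d\le(1+D+D')/(2\kappa)$. This proves the claim if $D+D'\ge1$, so we may assume that $d\le1/\kappa$.

Let $\ell=1/\kappa+2$, and let $\chi(y)=(|y+\ell|-|y-\ell|)/2$ clip $y$ to $[-\ell,\ell]$. Define

$$
F(s)=\mathbb E\,\chi\big((\mathrm{Bin}(n,s)-nr)/\sqrt n\big).
$$

Take $R\ge2/\kappa+2$. The averages of $\chi(\sqrt n(\bar\mu_b(A)-r))$ over $H$ and $H'$ are then within $D$ of $F(r)$ and within $D'$ of $F(r')$. They are also within $2\ell\beta_H$ and $2\ell\beta_{H'}$ of the average over $B$. Hence

$$
F(r')-F(r)\le D+D'+2\ell(\beta_H+\beta_{H'}).
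$$

For $s\in[r,r']$, let $W=(\mathrm{Bin}(n-1,s)-nr)/\sqrt n$. Its mean lies in $[-1,1/\kappa]$ and its variance is at most $1/4$. With probability $\ge3/4$, both $W$ and $W+1/\sqrt n$ therefore lie in $[-\ell,\ell]$, so

$$
F'(s)=n\,\mathbb E\big[\chi(W+1/\sqrt n)-\chi(W)\big]\ge\tfrac34\sqrt n.
$$

Thus $F(r')-F(r)\ge3d/4$. The claim follows from $\ell\le1.2/\kappa$. ∎

Sharpening the constant takes two lemmas on Gaussians, both proved in Appendix B. The first approximates a *difference* of two laws, with an error that vanishes as they approach each other.

**Lemma 13.** *Let $q,q'$ be distributions on $[M]$, and let $d=\sqrt n\|q-q'\|_1$. Let $\nu$ and $\nu'$ be the densities of $\sqrt n\,\bar\mu+hZ$, where $\bar\mu$ is the frequency vector of a batch from $q$ or $q'$, and $Z$ is an independent standard normal vector. Let $g$ and $g'$ be the normal densities with means $\sqrt n\,q$ and $\sqrt n\,q'$ and common covariance $\mathrm{diag}(q)-qq^\top+h^2I$. Then, for $C=C(M,h)$,*

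$$
\|\nu-g\|_1\le\frac C{\sqrt n},\qquad\|(\nu'-\nu)-(g'-g)\|_1\le\frac{Cd(1+d)}{\sqrt n}.
$$

The second is a weighted Gaussian form of Linhart's argument that segments minimize mean width for a given circumradius [Lin77].

**Lemma 14.** *Let $g_i$ be the density of $N(\theta_i,\Gamma)$ and let $a_i>0$, for $i\le K$. There is a point $\theta_0$ in the convex hull of the $\theta_i$ such that for every $i$,*

$$
2a_i\,\Phi\big(\|\Gamma^{-1/2}(\theta_i-\theta_0)\|_2\big)\le\int\max_ja_jg_j.
$$

We can now reconcile any $K$ explanations.

**Lemma 15.** *Let $n\ge n_0$. Let $(q_i,H_i)$, for $i\le K$, be explanations of cost at most $w$, and let $S_1,\dots,S_K\in\mathcal F$. Some mixture $q_0$ of the $q_i$ satisfies, for every $i$,*

$$
\sqrt n\,|q_i(S_i)-q_0(S_i)|\le\sigma_{q_i}(S_i)\,z_{\beta_{H_i}}+\varepsilon w.
$$

*Proof.* Put $w_0=8/(\kappa\varepsilon)$ and take $\Lambda\ge2w_0$. If $w\ge w_0$, Lemma 12 gives $\sqrt n\|q_i-q_1\|_{\mathcal F}\le\frac4\kappa(1+2w/\Lambda)\le\varepsilon w$, so $q_0=q_1$ works. Assume from now on that $w\le w_0$.

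The sets $S_i$ partition $\Omega$ into $M$ atoms, some possibly empty. Identify each distribution with its vector of atom probabilities. Put

$$
\theta_i=\sqrt n\,q_i,\qquad a_i=1-\beta_{H_i},\qquad z_i=z_{\beta_{H_i}},\qquad\Gamma=\mathrm{diag}(q_1)-q_1q_1^\top+h^2I.
$$

Then $|a_i-a_1|\le w$, and $\|\theta_i-\theta_1\|_\infty\le cw$ by Lemma 12. Let $g_i$ be the density of $N(\theta_i,\Gamma)$, let $\nu_i$ be the smoothed batch density of Lemma 13 for $q_i$, and let

$$
\hat\nu_i(x)=\frac1{|H_i|}\sum_{b\in H_i}\varphi_h(x-\sqrt n\,\bar\mu_b).
$$

Every $a_i\hat\nu_i$ is bounded by the same probability density, $\frac1m\sum_{b\in B}\varphi_h(x-\sqrt n\,\bar\mu_b)$. On the cube $U$ of side $R$ centered at $\theta_1$, we therefore have

$$
\int_U\max_i\,(a_i\hat\nu_i-a_1\hat\nu_1)\le1-a_1.\tag{8}
$$

We modify this integral in three steps.

First, take $R\ge2cw_0$. The definition of misfit gives $|\hat\nu_i-\nu_i|\le w/\Lambda$ on $U$. Replacing each $\hat\nu_i$ by $\nu_i$ thus costs at most $2R^Mw/\Lambda$.

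Second, observe that

$$
(a_i\nu_i-a_1\nu_1)-(a_ig_i-a_1g_1)=a_i\big[(\nu_i-\nu_1)-(g_i-g_1)\big]+(a_i-a_1)(\nu_1-g_1).
$$

By Lemma 13 and $w\le w_0$, replacing each $\nu_i$ by $g_i$ costs $O(w/\sqrt n)$.

Third, $|a_ig_i-a_1g_1|\le|g_i-g_1|+wg_1$. Write $g_i-g_1$ as the integral of a derivative along the segment from $\theta_1$ to $\theta_i$, which has length $O(w)$. Since $h^2I\preceq\Gamma\preceq2I$, extending the integral from $U$ to $\mathbb R^M$ costs at most $\omega(R)w$. Here the function $\omega$ depends only on $\kappa$ and tends to $0$ as $R\to\infty$.

Applying these steps to (8) and adding $a_1$ gives

$$
\int\max_ia_ig_i\le1+\alpha,\qquad\alpha=\Big(\omega(R)+\frac{2R^M}\Lambda+O(n^{-1/2})\Big)w.
$$

Choose $R$, then $\Lambda$, then $n_0$, so that $\alpha\le\min\{\varepsilon w/(2c),\kappa/2\}$ for all $w\le w_0$.

Take $\theta_0=\sqrt n\,q_0$ from Lemma 14, and let $\rho_i=\|\Gamma^{-1/2}(\theta_i-\theta_0)\|_2$. Then

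$$
\Phi(\rho_i)\le\frac{1+\alpha}{2a_i}\le\Phi(z_i)+\alpha\le1-\frac\kappa2,
$$

so $\rho_i\le z_i+\varepsilon w/2$.

Let $\mathbf s_i\in\{0,1\}^M$ indicate the atoms of $S_i$. For large $n_0$,

$$
\mathbf s_i^\top\Gamma\mathbf s_i\le\sigma_{q_i}(S_i)^2+\frac{cw_0}{\sqrt n}+h^2M\le\Big(\sigma_{q_i}(S_i)+\frac\varepsilon{2c}\Big)^2.
$$

The Cauchy–Schwarz inequality and $z_i\le cw$ now give

$$
|\mathbf s_i^\top(\theta_i-\theta_0)|\le\Big(z_i+\frac{\varepsilon w}2\Big)\Big(\sigma_{q_i}(S_i)+\frac\varepsilon{2c}\Big)\le\sigma_{q_i}(S_i)z_i+\varepsilon w.\qquad∎
$$

The next lemma passes from $K$ explanations to all of them. It combines the minimax theorem with Maurey's sampling method [Pis81]. Let $\mathcal W$ be the convex hull of the distributions $\bar p_H$ with $\beta_H\le1/2-\kappa$.

**Lemma 16.** *For $n\ge n_0$ and any $w$, some $\hat p\in\mathcal W$ satisfies*

$$
\sqrt n\,|q(S)-\hat p(S)|\le\sigma_q(S)z_{\beta_H}+3\varepsilon w
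$$

*for all $S\in\mathcal F$ and all explanations $(q,H)$ of cost at most $w$.*

*Proof.* As $\mathcal F$ is closed under complements, we may drop the absolute value. As $\mathcal W$ is compact, it suffices to satisfy finitely many constraints $(q_j,H_j,S_j)$. By the minimax theorem, it suffices to satisfy their average under an arbitrary probability vector $\lambda$.

Write $q(f)=\int f\,dq$, and put $\bar f=\sum_j\lambda_j\mathbf 1_{S_j}$ and $r_j=\sigma_{q_j}(S_j)z_{\beta_{H_j}}$. Among these explanations, choose $(q_*,H_*)$ to maximize $q_j(\bar f)$. We take $\hat p=\bar p_{H_*}$. By (7) and $\Lambda\ge1/\varepsilon$, it remains to show that

$$
\sqrt n\Big(\sum_j\lambda_jq_j(S_j)-q_*(\bar f)\Big)\le\sum_j\lambda_jr_j+2\varepsilon w.\tag{9}
$$

Draw $j_1,\dots,j_K$ independently from $\lambda$, and let

$$
f=\frac1K\sum_i\mathbf 1_{S_{j_i}},\qquad\zeta_i=\sqrt n\,(q_{j_i}-q_*)(f-\bar f).
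$$

The choice of $q_*$ ensures that $\sqrt n\,(q_{j_i}-q_*)(f)\le\zeta_i$. Apply Lemma 15 to the sampled constraints and average its conclusions. Since $q_0(f)\le\max_iq_{j_i}(f)$,

$$
\sqrt n\Big(\frac1K\sum_iq_{j_i}(S_{j_i})-q_*(f)\Big)\le\frac1K\sum_ir_{j_i}+\varepsilon w+\max_i\zeta_i.\tag{10}
$$

By Lemma 12, $\zeta_i$ is an average of $K$ terms bounded by $2cw$. Given $j_i$, all but one of these terms are independent and centered. Hence $(\mathbb E\zeta_i^4)^{1/4}\le6cw/\sqrt K$, and

$$
\mathbb E\max_i\zeta_i\le\Big(\sum_i\mathbb E\zeta_i^4\Big)^{1/4}\le6cwK^{-1/4}\le\varepsilon w.
$$

Taking expectations in (10) proves (9). ∎

It remains to choose the scale $w$ from the data.

**Proof of Theorem 3.** All costs are at least $1/m$. We can therefore choose an explanation $E_*=(q_*,H_*)$ whose cost $u_*$ is at most twice the infimum.

Suppose that $n\ge n_0$. Return the distribution $\hat p$ of Lemma 16 for $w=Qu_*$. We claim that every explanation $E=(q,H)$, of any cost $u$, satisfies

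$$
\sqrt n\,|\hat p(S)-q(S)|\le\sigma_q(S)z_{\beta_H}+\kappa u\qquad\text{for all }S\in\mathcal F.\tag{11}
$$

If $u\le w$, this follows from $3\varepsilon w\le6\varepsilon Qu\le\kappa u$.

If $u>w$, apply Lemma 15 at scale $u$ to $E,E_*,\dots,E_*$, with all sets equal to $S$. Also apply Lemma 16 to $E_*$. Since $\sigma_{q_*}\le1/2$, the triangle inequality gives

$$
\sqrt n\,|\hat p(S)-q(S)|\le\sigma_q(S)z_{\beta_H}+z_{\beta_{H_*}}+5\varepsilon u.
$$

Here $z_{\beta_{H_*}}\le cu/Q=\kappa u/2$ and $5\varepsilon\le\kappa/2$, which proves (11).

Now take $E=(p,B_G)$. By Lemma 11, its cost is $u\le\beta+O(\sqrt{v/m})$ with probability $\ge1-\delta$. The theorem follows from (11) and $\beta\le z_\beta$.

If $n<n_0$, return $\bar p_{H_*}$. By (7) and Lemma 12, its error is $O(u/\sqrt n)$ for the same $u$. As $n$ is bounded, this is $O(\beta/n+\mathcal E)$. ∎

## 6 The exact limit for every batch size

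When $n$ is large and $p(S)$ is far from $1/2$, the adversarial terms in Theorem 3 are already below $\Delta_n(\beta)$. In all other cases, Lemma 9 lets us test the binomial laws directly.

**Proof of Theorem 1.** Let $\tilde p$ be the estimator of Theorem 3 for $\kappa=0.01$, and let $C=C_{0.01}$. Since $\beta\le z_\beta\le z_{0.49}$, inequality (1) provides a universal $n_1$ such that for $n>n_1$,

$$
0.47\frac{z_\beta}{\sqrt n}+\frac{C\beta}n\le\Delta_n(\beta),\qquad0.51\frac{z_\beta}{\sqrt n}+\frac{C\beta}n\le\frac1{40}.\tag{12}
$$

Choose a universal $L\ge\sqrt{n_1}$ such that $\mathcal F^L$ contains every $S\in\mathcal F$ with $p(S)\in[1/5,4/5]$. For $n\le n_1$ we then have $\mathcal F^L=\mathcal F$.

Assume the conclusions of Theorem 3 and Lemma 9, each with failure probability $\delta/2$. Let $\xi=\Theta(\sqrt{v/m})$ be the bound of Lemma 9 with $G$ replaced by $m/2$. If $\xi$ exceeds a small universal constant, then $\tilde p$ has error $O(\mathcal E)$ and we return it. So assume that $\xi$ is small.

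Call $r\in[0,1]$ *plausible* for $S$ if, for every $k$,

$$
\begin{aligned}
|\{b\in B:n\bar\mu_b(S)\ge k\}|&\ge(1-\beta)m\,(T_k(r)-\xi),\\
|\{b\in B:n\bar\mu_b(S)<k\}|&\ge(1-\beta)m\,(1-T_k(r)-\xi).
\end{aligned}
$$

Let $\mathrm{mid}(S)$ be the midpoint of the smallest and largest plausible values, or $0$ if there are none.

Suppose that $r<s$ are both plausible, and put $\tau=\beta/(1-\beta)$. Adding the first inequality for $s$ to the second for $r$ gives $T_k(s)-T_k(r)\le\tau+2\xi$ for every $k$. As $1-\tau$ is bounded away from $0$ and $\xi$ is small, there is an $a=O(\xi/\sqrt n)$ such that

$$
1-d_n(r,s)\ge1-\tau-2\xi\ge e^{-c_0a\sqrt n}(1-\tau).
$$

By Lemma 7, either $s-r\le2a$ or $d_n(r+a,s-a)\le\tau$. In both cases $s-r\le2\Delta_n(\beta)+2a$. For $S\in\mathcal F^L$, Lemma 9 shows that $p(S)$ is plausible, so

$$
|\mathrm{mid}(S)-p(S)|\le\Delta_n(\beta)+O(\mathcal E).\tag{13}
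$$

Define

$$
\hat p(S)=\begin{cases}\mathrm{mid}(S)&\text{if }n\le n_1\text{ or }\tilde p(S)\in[1/4,3/4],\\ \tilde p(S)&\text{otherwise.}\end{cases}
$$

For $n>n_1$, (12) and the smallness of $\xi$ give $\|\tilde p-p\|_{\mathcal F}\le1/20$. In the first case, therefore, $S\in\mathcal F^L$ and (13) applies. In the second, $p(S)\notin[0.3,0.7]$, so $\sigma_p(S)+0.01\le0.47$. Theorem 3 and (12) again bound the error by $\Delta_n(\beta)+O(\mathcal E)$. ∎

## 7 Cleaning the batches

Let $\gamma=1-2\beta$, and let $\mathrm{med}(S)$ be a median of $\bar\mu_b(S)$ over $b\in B$. Assume the conclusion of Lemma 10, and take $j=|B_G|-\lfloor m/2\rfloor\ge\gamma m/2$. More than half of all batches are within $t_j$ of $p(S)$, so

$$
\|\mathrm{med}-p\|_{\mathcal F}=O\Big(\sqrt{\frac{\log(e/\gamma)}n}+\frac{\mathcal E}{\sqrt\gamma}\Big).\tag{14}
$$

Below we intersect a constant number of high-probability events, which affects only the constants.

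**Proof of Theorem 4(a).** For $\beta\le0.49$, take $\hat p$ from Theorem 1. For larger $\beta$, take $\hat p=\mathrm{med}$. In that range $1-\Phi(z_\beta)=\gamma/(1+\gamma)$ gives $z_\beta=\Theta(\sqrt{\log(e/\gamma)})$. By (1), (14), and the trivial bound $1$, in both cases

$$
\|\hat p-p\|_{\mathcal F}=O(\Delta_n(\beta)+\mathcal E/\sqrt\gamma).
$$

Return the sub-collection $B'$ of size $\lceil(1-\beta)m\rceil$ that minimizes $\|\bar p_{B'}-\hat p\|_{\mathcal F}$. Comparing it with a fixed good sub-collection of this size gives $\|\bar p_{B'}-p\|_{\mathcal F}\le2\|\hat p-p\|_{\mathcal F}+O(\mathcal E)$. ∎

**Proof of Theorem 4(b).** Here (14) is $O(t_m)$. The sequence $t_j$ decreases, and $t_{\lceil j/11\rceil}=O(t_j)$. Hence for a universal $C'$ and all $S$ and $j$, fewer than $j/11$ good batches satisfy

$$
|\bar\mu_b(S)-\mathrm{med}(S)|>C't_j.\tag{15}
$$

Start with $B'=B$. While there are a set $S$, an integer $j\ge1$, and $j$ batches of $B'$ satisfying (15), delete those $j$ batches.

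Each step deletes at least ten adversarial batches for every good one. So at most $\beta m/10\le\beta|B_G|/6$ good batches are lost, which proves (3).

At termination, the $j$th largest value of $|\bar\mu_b(S)-p(S)|$ in $B'$ is $O(t_j)$. By Lemma 10, the same holds in $B_G$. Each of $B'\setminus B_G$ and $B_G\setminus B'$ has at most $\beta m$ batches, and $|B'|\ge m/2$. Therefore

$$
\|\bar p_{B'}-p\|_{\mathcal F}=O\Big(\|\bar p_{B_G}-p\|_{\mathcal F}+\frac1m\sum_{j\le\beta m}t_j\Big)=O\Big(\mathcal E+\beta\sqrt{\frac{\log(1/\beta)}n}\Big).\qquad∎
$$

## References

- [Bla26] G. Blanc. Robust learning with optimal error. arXiv:2604.02555.
- [BM23] D. Bartl and S. Mendelson. A uniform Dvoretzky–Kiefer–Wolfowitz inequality. Preprint, 2023.
- [CGR18] M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- [CLM19] S. Chen, J. Li, and A. Moitra. Efficiently learning structured distributions from untrusted batches. arXiv:1911.02035.
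- [CLM20] S. Chen, J. Li, and A. Moitra. Learning structured distributions from untrusted batches: Faster and simpler. arXiv:2002.10435.
- [DKK+18] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robustly learning a Gaussian: Getting optimal error, efficiently. *SODA*, 2018.
- [DL88] D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.
- [DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [GG01] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.
- [Hub64] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
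- [JO19] A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.
- [JO20] A. Jain and A. Orlitsky. A general method for robust learning from batches. *NeurIPS*, 2020. Numbering follows the February 2020 arXiv version.
- [JO21] A. Jain and A. Orlitsky. Robust density estimation from batches: The best things in life are (nearly) free. *ICML*, 2021.
- [JOR22] A. Jain, A. Orlitsky, and V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.
- [KG24] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- [Lin77] J. Linhart. Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Arch. Math.*, 1977.
- [Mau16] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- [Min18] S. Minsker. Uniform bounds for robust mean estimators. arXiv:1812.03523.
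- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
- [PN26] T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.
- [QV17] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
- [SCV18] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- [Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.

## A Lower bounds

Fix $S\in\mathcal F$ other than $\emptyset$ and $\Omega$, a point inside it, and a point outside it. A *coin of bias $r$* is the distribution on these two points with $p(S)=r$.

### A.1 Proof of Theorem 2

*Inequality (1).* Let $n=2l+1$ be odd, and let $a=\tanh x$ with $x\ge0$. By symmetry,

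$$
d_n\Big(\frac{1-a}2,\frac{1+a}2\Big)=T_{l+1}\Big(\frac{1+a}2\Big)-T_{l+1}\Big(\frac{1-a}2\Big)=\Pr[|X|\le x],
$$

where $(1+\tanh X)/2$ has density $f_{l+1}$. The density of $X$ is proportional to $(\cosh x)^{-(n+1)}$. Its ratio to the density of $N(0,1/(n+1))$ increases with $|x|$, because $x^2/2-\log\cosh x$ does. Thus $\Pr[|X|\le x]\le2\Phi(x\sqrt{n+1})-1$.

For even $n$, use $d_n\le d_{n+1}$. In both cases, the choice $x=z_\beta/\sqrt{n+2}$ makes the distance at most $2\Phi(z_\beta)-1=\beta/(1-\beta)$. This proves (1).

*Part (a).* Take biases $r,s$ attaining $\Delta_n(\beta)$. Couple $(1-\beta)m$ batches from the two coins independently, so that each pair differs with probability at most $\beta/(1-\beta)$. The number of differing pairs is dominated by a binomial with integer mean $\beta m$. Such a mean is also a median, so with probability $\ge1/2$ at most $\beta m$ pairs differ.

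On this event, the adversary for each coin adds the differing batches of the other coin, and fills the remaining places with a fixed batch. The two collections are then identical, and the estimate of $p(S)$ is at least $\Delta_n(\beta)$ from $r$ or from $s$. One of the two coins therefore incurs this error with probability $\ge1/4$.

*Part (b).* Draw $p$ from a prior, and draw $(1-2\beta)m$ batches from $p$. Draw $p'$ from the posterior given these batches. Then add $\beta m$ batches from each of $p$ and $p'$. This is a valid attack on $p$, and the joint law of $(p,p',B)$ is symmetric in $p$ and $p'$.

An estimator with error at most $\epsilon$ and failure probability at most $\delta$ would therefore imply

$$
\Pr[\|p-p'\|_{\mathcal F}>2\epsilon]\le2\delta.\tag{16}
$$

But $p'$ is computed from only $N=(1-2\beta)mn$ samples, so the standard testing bounds apply to it. For $a\le1/2$, the coins of biases $(1\pm a)/2$ have Kullback–Leibler divergence at most $4a^2$.

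First take the uniform prior on these two coins, with $a^2=\min\{1/4,\log(1/\delta)/(20N)\}$. The Bretagnolle–Huber inequality gives

$$
\Pr[p'\ne p]\ge\tfrac14e^{-4Na^2}\ge\tfrac14\delta^{1/5}>2\delta.
$$

By (16), $\epsilon\ge a/2$.

If $V\ge2$, also take $l=\lfloor V/2\rfloor$ pairs of points from a shattered set. Give each pair the masses $(1\pm a)/(2l)$, with independent uniform orientations and $a^2=\min\{1/4,l/(8N)\}$. Reversing one pair gives an $N$-sample divergence of at most $1/2$. By Pinsker's inequality, $p'$ gets each orientation wrong with probability $\ge1/4$. It thus gets at least $l/8$ of them wrong with probability $\ge1/7>2\delta$, and then $\|p-p'\|_{\mathcal F}\ge a/8$. By (16), $\epsilon\ge a/16$.

The larger of the two bounds proves (b). ∎

### A.2 Proof of Theorem 4(c)

Let $p$ be the fair coin. Put $Y_b=2\sqrt n(\bar\mu_b(S)-1/2)$ and $t=\sqrt{\log(1/\beta)}$, and call a batch *high* if $Y_b\ge t$. For small $\beta$ we have $1-\Phi(t)>20\beta$. By the central limit theorem, for large $n$ a good batch is high with probability at least $20\beta$.

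The adversary adds $\beta m$ independent batches from $p^n$, conditioned on being high. All statements below hold with probability tending to $1$ as $m\to\infty$.

There are at least $10\beta m$ high batches. Given the data, the adversarial batches form a uniformly random subset of them of size $\beta m$. Suppose that the algorithm deletes $a$ adversarial and $g$ good batches. Chebyshev's inequality for the hypergeometric distribution gives $a\le(a+g)/10+o(m)$. If (3) holds, then $g\le\beta m/6$, and hence $a\le\beta m/10$.

For a good batch, $\mathbb EY_b=0$, and Hoeffding's inequality gives $\mathbb E(Y_b-2t)_+\le\beta^2$. Bound each deleted good batch by $Y_b\le2t+(Y_b-2t)_+$. The law of large numbers then gives

$$
\sum_{b\in B'}Y_b\ge0.9\,\beta mt-2t\cdot\frac{\beta m}6-\beta^2m-o(m)\ge\frac{\beta mt}2.
$$

Therefore $\bar p_{B'}(S)-1/2\ge\beta t/(4\sqrt n)$. ∎

## B The Gaussian lemmas

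### B.1 Proof of Lemma 13

Fix a function $f$ with $|f|\le1$, and let $F=f*\varphi_h$. The derivatives of $F$ of order at most four are bounded in terms of $M$ and $h$. Put $a=q'-q$, $q_t=q+ta$, and $\Sigma=\mathrm{diag}(q)-qq^\top$.

Represent a sample from $q_t$ by a standard basis vector $e_j$. Let $X_t$ and $W_t$ be the sums of $n$ and $n-1$ such samples, each divided by $\sqrt n$. Let $G_t\sim N(\sqrt n\,q_t,\Sigma)$. Since $\sum_ja_j=0$, Taylor's formula gives

$$
\frac d{dt}\mathbb EF(X_t)=n\sum_ja_j\,\mathbb EF(W_t+e_j/\sqrt n)=\sqrt n\sum_ja_j\,\mathbb E\,\partial_jF(W_t)+O(\|a\|_1),
$$

while

$$
\frac d{dt}\mathbb EF(G_t)=\sqrt n\sum_ja_j\,\mathbb E\,\partial_jF(G_t).
$$

We compare these by Lindeberg's method. Replace the summands of $W_t$, one at a time, by independent $N(q_t/\sqrt n,\Sigma/n)$ vectors. At each replacement the means agree, the covariances differ by $O(\|a\|_1/n)$, and the third absolute moments are $O(n^{-3/2})$. Adding the last Gaussian summand costs $O(n^{-1/2})$. Hence

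$$
|\mathbb E\,\partial_jF(W_t)-\mathbb E\,\partial_jF(G_t)|=O(\|a\|_1+n^{-1/2}).
$$

The two derivatives thus differ by $O(d(1+d)/\sqrt n)$. Integrating over $t\in[0,1]$ and taking the supremum over $f$ proves the second claim. For the first, apply the same replacements to $\mathbb EF(X_0)$, where the covariances agree. ∎

### B.2 Proof of Lemma 14

By a linear change of variables, assume that $\Gamma=I$. Choose $\theta_0$ to minimize $\max_i2a_i\Phi(\|\theta_i-\theta\|_2)$ over the convex hull, and let $\lambda$ be the minimum. Projection onto the hull increases none of the distances, so $\theta_0$ is also a global minimizer. Translate it to $0$, and call $i$ *active* if it attains $\lambda$.

If an active $\theta_i$ is $0$, then $\lambda=a_i\le\int\max_ja_jg_j$. Otherwise write each active $\theta_i$ as $\rho_iy_i$, with $\rho_i>0$ and $\|y_i\|_2=1$. The convex hull of these $y_i$ contains $0$. If it did not, a small move of $\theta_0$ would decrease every active distance.

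Keep one active index for each distinct $y_i$. The cones

$$
C_i=\{x:\langle x,y_i\rangle\ge\langle x,y_j\rangle\text{ for all active }j\}
$$

partition the space up to null sets. Since $0$ is in the hull of the $y_j$, the cone $C_i$ lies in $\{\langle x,y_i\rangle\ge0\}$. It is also closed under adding positive multiples of $y_i$. So every line parallel to $y_i$ that meets $C_i$ does so in a half-line $\{\langle x,y_i\rangle\ge s\}$ with $s\ge0$.

By the monotone likelihood ratio of normal shifts, $\Phi(\rho_i-s)/\Phi(-s)$ increases with $s$. For $s\ge0$ it is therefore at least $2\Phi(\rho_i)$. Let $g_0$ be the standard normal density. Integrating over the parallel lines gives $\int_{C_i}g_i\ge2\Phi(\rho_i)\int_{C_i}g_0$, and so

$$
\int\max_ja_jg_j\ge\sum_ia_i\int_{C_i}g_i\ge\lambda\sum_i\int_{C_i}g_0=\lambda.\qquad∎
$$
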